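\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lm}{\mathcal{L}^{meta}}
\newcommand{\eps}{\epsilon}

\title{Optimal Every-Iterate Convergence of Meta-Learned Rectification\\ for Learning with Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wrong labels are often handled by a meta-network that rectifies the training loss and is itself trained on a small clean set through a one-step look-ahead. For variational rectification inference (VRI), Sun et al.\ prove that the squared meta-gradient, averaged over $T$ iterations with classifier step size $\alpha=\kappa/T$, is $\mathcal O(T^{-1/2})$. An average certifies no particular iteration, and we show that the last iterate of VRI can be as far from stationarity as the assumptions allow. In this paper, we propose planned rectification inference (PRI), which prepares the meta-network in advance along a forecast of the classifier. After a warm-up, PRI uses a constant number of gradient evaluations per iteration and achieves an expected squared meta-gradient of $\mathcal O(T^{-8/3})$ at \emph{every} iteration, at a total cost of $\mathcal O(T)$. A factor $T^{-2}$ comes from the scale of the look-ahead, and the factor $T^{-2/3}$ comes from learning. More generally, we determine the minimax every-iterate rate, up to constants, for all step sizes $\kappa/T\le\alpha\le1$, all noise levels, and all limits on how many steps ahead of the classifier a method may evaluate gradients. For $\alpha=\kappa/T$, methods that look one step ahead can attain $T^{-5/2}$ and no better, although their average error can be $T^{-8/3}$. Looking further ahead starts to help at $T^{3/4}$ steps and closes the gap at $T$ steps.
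\end{abstract}

\section{Introduction}\label{sec:intro}
Labels collected by crowd-sourcing or web search contain errors, and a deep classifier will fit these errors if it is trained long enough. Learning with noisy labels (LNL) seeks training procedures that resist this effect. Two common remedies are to weight the examples and to modify their losses.

Meta-learning lets a small clean set choose the weights or the modification \cite{ren,shu}. Each iteration takes a virtual classifier step, differentiates the clean loss through it to update a meta-network, and then takes the actual classifier step. Variational rectification inference (VRI), due to Sun et al.\ \cite{vri}, applies this scheme to a Gaussian rectifying vector with a learned prior. Their Theorem~1 states that, for the classifier step size $\alpha=\kappa/T$,
\begin{equation}\label{eq:source}
\frac1T\sum_{t=1}^T\E\big\|\nabla\Lm\big(\hat\theta^{(t)}(\phi^{(t)})\big)\big\|^2=\mathcal O(T^{-1/2}).
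\end{equation}
The same rate is stated for the best iterate of Meta-Weight-Net and its variants \cite{shu,ghosh,metainfo}.

Such guarantees leave two issues open. 1) \emph{Scale.} The meta-gradient carries a factor $\alpha$, so its square is $\mathcal O(T^{-2})$ even if the meta-network is never trained. A bound reflects learning only if it is $o(\alpha^2)$. 2) \emph{Averaging.} For a fixed objective, an average bound suffices, because one can return a random iterate. Here the objective moves with the classifier. A meta-network that was stationary for an earlier classifier need not be stationary for the current one, and each meta-network in the sequence is used to train the classifier. One would like all of them to be nearly stationary at the time of use.

In this work, we resolve both issues for the meta loss of \cite{vri}. A small movement of the classifier can destroy a stationary point and force a long search for the next one. Our method, planned rectification inference (PRI), carries out these searches ahead of time on a simulated classifier. Let $\sigma$ be the noise level of the meta-gradient divided by $\alpha$. Suppose a method may evaluate gradients up to $K$ classifier steps away from the classifiers seen so far. We prove that the best possible guarantee is
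\begin{equation}\label{eq:rate}
\max_{t\le T}\E\|\nabla\Lm\|^2=\Theta(\alpha^2R),\qquad
R=\min\Big\{\alpha^{2/3}+(\sigma\alpha)^{1/2},\ \ \frac1{\bar K}+\Big(\frac{\sigma}{\bar K}\Big)^{2/3}\Big\},
\end{equation}
where $\bar K=\min\{K,1/\alpha\}$.

We make four contributions.
\begin{itemize}\setlength{\itemsep}{0pt}
\item We replace the average in \eqref{eq:source} by a maximum and the rate $T^{-1/2}$ by $T^{-8/3}$, at the same order of cost. The analysis includes the Monte Carlo noise and the prior network, and it allows $\alpha T\to\infty$.
\item We show that, up to logarithms, the bound holds for all iterations simultaneously with high probability.
\item We prove the matching lower bound in \eqref{eq:rate} for all randomized methods, including those that reuse samples. No logarithmic factor is lost.
\item We separate the two criteria. With one-step look-ahead, the optimal last-iterate rate is polynomially worse than the optimal average rate. For the VRI updates, no choice of meta step sizes gives a nontrivial last-iterate bound.
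\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} gives the setting, the method and the two theorems. Section~\ref{sec:further} compares average and every-iterate guarantees, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\section{Related Work}\label{sec:related}
\textbf{Re-weighting and correcting.} Ren et al.\ \cite{ren} learn example weights through a one-step look-ahead, and Shu et al.\ \cite{shu} generate them with a network. The convergence proofs in \cite{ghosh,metainfo,vri} follow the pattern of \cite{shu}. Zhang et al.\ \cite{revisit} study how such weights separate clean from noisy examples in wide networks. They already account for the factor $\alpha$ by taking a meta step size proportional to $1/\alpha$.

\textbf{Meta-learning and variance reduction.} Recursive gradient estimators \cite{sarah,spider,spiderboost,storm} find a point with gradient norm $\eps$ of a fixed objective using $\mathcal O(\eps^{-3})$ samples. They extend to bi-level problems with a strongly convex lower level \cite{sustain,mrbo}. Zhang and Razaviyayn \cite{finite} analyze unrolled objectives with a nonconvex lower level and a fixed starting point. These results concern an average or a selected iterate for one objective.

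\textbf{Time-varying optimization.} Under strong convexity, a moving minimizer can be tracked at each time \cite{cutler}, and prediction reduces the error \cite{simonetto}. Iwakiri et al.\ \cite{iwakiri} extend prediction and correction to nonconvex objectives with an exogenous dependence on time. For general nonconvex objectives, the usual guarantees bound local regret or average stationarity \cite{hazan,sarkar}.

\textbf{Lower bounds.} Carmon et al.\ \cite{carmon} construct chain functions whose coordinates must be discovered in order. Arjevani et al.\ \cite{arjevani} place noise on the next coordinate and obtain $\Omega(\eps^{-3})$ under mean-squared smoothness. Peng et al.\ \cite{peng} treat individually smooth finite sums by hiding each link in a long vector of weakly biased signs.

\textbf{Relations to us.} Our inner routine is the constant-step form of SPIDER \cite{spider,spiderboost}. Random iterates and their validation on fresh samples come from \cite{ghadimi}. Restarting after a time limit \cite{luby} and preparing a replacement in the background \cite{overmars} are classical devices. Our lower bound uses the chains of \cite{carmon,arjevani} and the biased signs of \cite{peng}. We add a planner whose searches are paid for by one telescoping sum, although the future objectives depend on the plan itself. We also add a bounded periodic chain that remains invisible until a small movement of the classifier unlocks it. We know of no earlier sharp every-iterate rate for this problem.

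\section{Method}\label{sec:method}
PRI keeps the networks and the meta loss of VRI, and it still trains the classifier by stochastic gradient steps. It changes how the meta-parameters are computed.

\subsection{Preliminaries}
\textbf{Rectification with meta-data.} Let $\theta$ parametrize the classifier $F_\theta$, and let $w=(\phi,\omega)$ collect the parameters of the meta-network and the prior network. For an example $(x,y)$, the meta-network outputs a mean $\mu$ and a log-variance $\varsigma$. With the sigmoid $\pi$, the training loss of VRI is
\[
\mathrm{CE}\big(y,\ \pi(v)\odot F_\theta(x)\big)+\lambda D_{\mathrm{KL}},\qquad v=\mu+e^{\varsigma/2}\odot\mathbf n,\quad \mathbf n\sim\mathcal N(0,I),
\]
where $D_{\mathrm{KL}}$ is the divergence of the law of $v$ from the Gaussian prior. Let $\xi$ consist of a training mini-batch and its Gaussian draws, and let $b(\theta,w;\xi)$ be the resulting gradient in $\theta$. Let $f(\theta;\zeta)$ be the loss on an independent clean mini-batch $\zeta$. The meta loss is
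\[
\Lm(\theta,w)=\E\,f\big(\theta-\alpha b(\theta,w;\xi);\zeta\big).
\]
Write $J=\partial_wb$ and define the normalized quantities
\[
h(\theta,w)=\frac{\Lm(\theta,w)-\E f(\theta;\zeta)}{\alpha},\qquad
G(\theta,w;\xi,\zeta)=-J(\theta,w;\xi)^\top\nabla f\big(\theta-\alpha b(\theta,w;\xi);\zeta\big),
\]
and $g=\E G$. Under the following assumption, $g=\nabla_wh=\alpha^{-1}\nabla_w\Lm$.

\begin{assumption}\label{ass}
For all $\xi$ and $\zeta$, the maps $b$ and $f$ are continuously differentiable, $\|b\|\le\tau$ and $\|\nabla f\|\le\tau$, and $b$, $J$ and $\nabla f$ are $\ell$-Lipschitz in $(\theta,w)$. Moreover, $\E\|G-g\|^2\le\sigma^2$ everywhere, where $0\le\sigma\le2\tau\ell$.
\end{assumption}

Matrices carry the operator norm. Since $\|G\|\le\tau\ell$, the noise condition always holds with $\sigma=2\tau\ell$, even almost surely. Also,
\begin{equation}\label{eq:apriori}
\|\nabla_w\Lm(\theta,w)\|^2\le\alpha^2\tau^2\ell^2\qquad\text{for all }\theta,w.
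\end{equation}

Sun et al.\ assume a smooth Lipschitz loss, a bounded KL gradient, and a meta-network with bounded gradient and Hessian. Assumption~\ref{ass} states such conditions directly for the rectified gradient. It also requires regular dependence on $\theta$ through the features given to the meta-network, which they do not list. It holds for VRI if the logits and the outputs of the two auxiliary networks are bounded and have bounded derivatives up to order three in $(\theta,w)$. The Gaussian noise needs no truncation. Indeed, coordinatewise, each derivative of $\pi(v)$ in $(\mu,\varsigma)$ is a linear combination of terms $\pi^{(j)}(v)(v-\mu)^i$ with $j\ge1$, and these are bounded uniformly in $\mathbf n$.

\textbf{The learning protocol.} Throughout, $0<\alpha\le1$ and $\alpha T\ge\kappa$ for a fixed $\kappa>0$. A \emph{query} specifies $(\theta,w)$ and a sample $(\xi,\zeta)$, which may be fresh or previously used. It returns $b(\theta,w;\xi)$, $J(\theta,w;\xi)$ and $\nabla f(\theta;\zeta)$. One evaluation of $G$ takes two queries. In round $t=1,\dots,T$, a method makes queries, announces $w_t$, and updates the classifier by
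\begin{equation}\label{eq:step}
\theta_{t+1}=\theta_t-\alpha\,b(\theta_t,w_t;\xi_t).
\end{equation}
This step counts as a query.

A method has \emph{budget} $B$ if it makes at most $BT$ warm-up queries before round~1 and at most $B$ queries in each round. It has \emph{reach} $K\in[1,\infty]$ if each queried $\theta$ lies within distance $K\alpha\tau$ of a classifier iterate produced so far. There is no restriction on $w$, and $K=\infty$ places none on $\theta$. One-step look-ahead methods such as VRI have reach~1.

\subsection{Planned Rectification Inference}
We first describe two routines. Both take an accuracy $\eps>0$ and use
\[
L=\tau\ell(2+\ell)+\ell^2(1+\ell),\qquad q=1+\lfloor\sigma/\eps\rfloor,\qquad Q(\eps)=\eps^{-2}+\sigma\eps^{-3}.
\]

\textbf{Solving for a fixed classifier.} An \emph{epoch} at $\theta$, started from $u_0$, computes
\begin{equation}\label{eq:epoch}
u_{i+1}=u_i-\frac{d_i}{2L},\qquad 0\le i<q.
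\end{equation}
Here $d_0$ is the mean of $G(\theta,u_0;\cdot)$ over $q^2$ fresh samples. For $i\ge1$, the difference $d_i-d_{i-1}$ is the mean of $G(\theta,u_i;\cdot)-G(\theta,u_{i-1};\cdot)$ over $q$ fresh samples. The \emph{candidates} of the epoch are $u_0,\dots,u_{q-1}$, and its endpoint is $u_q$.

\begin{algorithm}[h]
\caption{$\textsc{Solve}(\theta,u,\eps)$}\label{alg:solve}
\begin{algorithmic}[1]
\FOR{stage $j=0,1,2,\dots$}
\STATE Run $2^j$ consecutive epochs at $\theta$ from $u$, and replace $u$ by the last endpoint
\STATE Draw $\bar w$ uniformly from their $2^jq$ candidates
\STATE Let $\hat g$ be the mean of $G(\theta,\bar w;\cdot)$ over $2^jq^2$ fresh samples
\STATE If $\|\hat g\|\le4\eps$, return $(\bar w,u)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:solve} returns two points. The tested point $\bar w$ will train the classifier. The endpoint $u$ starts the next search, so that the decreases of $h$ telescope.

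\textbf{Planning a window.} The routine $\textsc{Plan}(x,\eps)$ chooses meta-parameters for $W$ rounds, starting from a virtual classifier $x$. It divides the rounds into blocks of length $\lceil\eps/\alpha\rceil$, the last possibly shorter, and sets $u=0$. For each block in turn, it does the following.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Compute $(\bar w,u)\leftarrow\textsc{Solve}(x,u,\eps)$ and assign $\bar w$ to all rounds of the block.
\item Unless the block is the last, set $x\leftarrow x-\alpha\lceil\eps/\alpha\rceil\hat b$, where $\hat b$ is the mean of $b(x,\bar w;\cdot)$ over $\lceil1/\eps\rceil$ fresh samples.
\end{enumerate}
Thus the virtual classifier waits for each search to finish, which the actual classifier cannot do.

\subsection{Meta-Learning Process}
Let $\eps_*$ be the unique positive solution of
\begin{equation}\label{eq:balance}
Q(\eps_*)=\max\{\bar K,\ \eps_*/\alpha\},\qquad \bar K=\min\{K,1/\alpha\}.
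\end{equation}
Informally, the left side is the cost of a search and the right side is the time available for it. The number $\eps_*$ is the smaller of the roots of $Q(\eps)=\eps/\alpha$ and $Q(\eps)=\bar K$. At each root, both terms of $Q$ are at most the right side, and one is at least half of it. Hence, with $R$ from \eqref{eq:rate},
\begin{equation}\label{eq:epsR}
R/2\le\eps_*^2\le2R,\qquad \eps_*^2\ge\alpha.
\end{equation}

PRI divides time into windows of $W$ rounds and has two modes.
\begin{itemize}\setlength{\itemsep}{0pt}
\item If $\bar K\ge2\eps_*/\alpha$, it uses the \emph{forecast mode}, with $W=\lfloor\bar K/2\rfloor\ge1$.
\item Otherwise it uses the \emph{frozen mode}, with $W=\lceil\eps_*/\alpha\rceil$. Every plan then has a single block.
\end{itemize}
In both modes $Q(\eps_*)\le4W$. During each window, the classifier follows the current plan, with a fresh $\xi_t$ in \eqref{eq:step}. Meanwhile Algorithm~\ref{alg:pri} prepares the next plan, and its queries are spread evenly over the window. The first plan is computed in the warm-up from $x=\theta_1$, omitting line~2. We set
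\[
C_0=32(1+2\tau\ell)+8L(2\tau^2+L\tau)+4 .
\]

\begin{algorithm}[h]
\caption{PRI: preparing the next window}\label{alg:pri}
\begin{algorithmic}[1]
\REQUIRE Classifier $\theta_s$ at the start of the current window, current plan $w_s,\dots,w_{s+W-1}$
\STATE $x\leftarrow\theta_s$
\STATE In forecast mode, for $t=s,\dots,s+W-1$, set $x\leftarrow x-\alpha b(x,w_t;\xi'_t)$ with a fresh $\xi'_t$
\FOR{attempt $i=1,2,\dots$}
\STATE If $i\eps_*>1$, return the constant plan $w=0$
\STATE Run $\textsc{Plan}(x,i\eps_*)$ on a copy of $x$, with fresh samples and at most $2C_0Q(i\eps_*)$ queries
\STATE If it finishes within this limit, return its plan
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Complexity.} Since $Q(i\eps)\le Q(\eps)/i^2$, Algorithm~\ref{alg:pri} makes at most
\[
W+4C_0Q(\eps_*)\le(1+16C_0)W
\]
queries, with certainty. Also $W=\mathcal O(1/\alpha)=\mathcal O(T)$. Hence PRI has a budget $B_0$ that depends only on $\tau,\ell,\kappa$. In frozen mode its reach is~1. In forecast mode every query, including the look-ahead inside $G$, is within $2W\alpha\tau\le K\alpha\tau$ of $\theta_s$. The method needs $J$ only through products $J^\top\nabla f$, as VRI does. A plan stores $\mathcal O(1/\eps_*)$ copies of $w$.

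\subsection{Convergence Analysis}
From now on, $C$ denotes constants that depend only on $\tau,\ell,\kappa$. The analysis rests on the fact that dividing by $\alpha$ does not harm regularity, even in $\theta$.

\begin{lemma}[Smoothness]\label{lem:smooth}
Under Assumption~\ref{ass}, $|h|\le\tau^2$. The function $h$ and all maps $G(\cdot,\cdot\,;\xi,\zeta)$ are $L$-Lipschitz in $(\theta,w)$, and hence so is $g$.
\end{lemma}

\begin{lemma}[Cost of a Search]\label{lem:solve}
Under Assumption~\ref{ass}, $\textsc{Solve}(\theta,u,\eps)$ stops almost surely. Its output $(\bar w,u^+)$ satisfies $\E\|g(\theta,\bar w)\|^2\le36\eps^2$. Its expected number of evaluations of $G$ is at most
\[
8q^2+\frac{4Lq}{\eps^2}\,\E\big[h(\theta,u)-h(\theta,u^+)\big].
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}. They imply that all the searches in a window together cost only a constant times the worst-case bound for one search.

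\begin{theorem}[Convergence Rate at Every Iterate]\label{thm:upper}
Suppose Assumption~\ref{ass} holds, $\kappa/T\le\alpha\le1$ and $K\in[1,\infty]$. Then PRI has budget $B_0$ and reach $K$, and with $R$ from \eqref{eq:rate},
\[
\max_{1\le t\le T}\E\|\nabla_w\Lm(\theta_t,w_t)\|^2\le C\alpha^2R .
\]
If also $\|G-g\|\le\sigma$ almost surely, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\max_{1\le t\le T}\|\nabla_w\Lm(\theta_t,w_t)\|^2\le C\alpha^2R\,\log^3(eT/\delta).
\]
In particular, for $\alpha=\kappa/T$ and $K\ge T$, the first bound is $\mathcal O(T^{-3}+\sigma^{2/3}T^{-8/3})$.
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{app:upper}.\end{proof}

The theorem is insensitive to the conventions of \cite{vri}. Their indexing pairs $w_t$ with $\theta_{t+1}$, which changes $g$ by at most $L\tau\alpha$. Using the full training set in the virtual step changes $g$ by at most $2\tau\ell^2\alpha$, since both versions are within $\tau\ell^2\alpha$ of $-(\E J)^\top\E\nabla f(\theta;\zeta)$. Both changes are absorbed because $\alpha^2\le R$. The KL term may also be dropped from the actual classifier step and from its forecasts. The proof uses only that this direction is bounded by $\tau$ and $\ell$-Lipschitz.

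\begin{theorem}[Optimality]\label{thm:lower}
For all $\tau,\ell,\kappa>0$ and $B\ge1$, there is $c>0$ with the following property. Let $\kappa/T\le\alpha\le1$, $0\le\sigma\le2\tau\ell$ and $K\in[1,\infty]$. In a sufficiently large dimension, for every randomized method with budget $B$ and reach $K$, there is a problem satisfying Assumption~\ref{ass}, with $\|G-g\|\le\sigma$ almost surely, such that
\[
\max_{1\le t\le T}\E\|\nabla_w\Lm(\theta_t,w_t)\|^2\ge c\,\alpha^2R .
\]
If $K\alpha\le c$ and $R\le c$, the inequality holds at the last iterate $t=T$.
\end{theorem}
\begin{proof}The proof is in Appendices~\ref{app:chain} and~\ref{app:lower}.\end{proof}

\section{Further Analysis}\label{sec:further}
\textbf{The updates of VRI.} A change of algorithm is necessary. At its last iterate, VRI cannot improve on the a priori bound \eqref{eq:apriori}.

\begin{proposition}\label{prop:vri}
For all $T$, $\alpha$ and meta step sizes $\eta_1,\dots,\eta_{T-1}$, there is a problem with $\tau=\ell=1$ and $\sigma=0$ on which the meta-gradient updates of VRI give $\|\nabla_w\Lm(\theta_T,w_T)\|^2=\alpha^2$.
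\end{proposition}
\begin{proof}
Take $\theta,w\in\R$, $f(\theta)=\theta$ and $b=-\cos(w-w_1+\vartheta)$. The variable $z_t=w_t-w_1+\vartheta$ satisfies $z_1=\vartheta$ and $z_{t+1}=z_t+\eta_t\alpha\sin z_t$. Thus $z_T$ is continuous in $\vartheta$, equals $0$ at $\vartheta=0$, and equals $\pi$ at $\vartheta=\pi$. For some $\vartheta$ it equals $\pi/2$, and then $|\nabla_w\Lm|=\alpha$.
\end{proof}

The example also covers SpiderBoost \cite{spiderboost} and STORM \cite{storm} with preset step sizes, since without noise they reduce to gradient descent.

\textbf{The average criterion.} For comparison, we record what standard variance reduction gives on average. This is a routine adaptation of \cite{spiderboost}.

\begin{proposition}\label{prop:avg}
Under the hypotheses of Theorem~\ref{thm:upper}, some method with constant budget and reach~$1$ satisfies
\[
\frac1T\sum_{t=1}^T\E\|\nabla_w\Lm(\theta_t,w_t)\|^2\le C\alpha^2\big(\alpha+(\sigma\alpha)^{2/3}\big).
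\]
\end{proposition}
\begin{proof}The proof is in Appendix~\ref{app:avg}.\end{proof}

Table~\ref{tab} collects the rates. By Theorem~\ref{thm:lower}, no method of reach~1 can turn this average bound into a last-iterate bound of the same order. The gap persists without noise. For $\sigma=0$ and reach~1, the normalized rates are $\mathcal O(\alpha)$ on average and $\Theta(\alpha^{2/3})$ at the last iterate.

\begin{table}[h]
\centering\small
\caption{Expected squared meta-gradient for $\alpha=\kappa/T$ and constant $\sigma>0$.}\label{tab}
\begin{tabular}{llll}
\toprule
Result & Iterates & Bound & Bound divided by $\alpha^2$\\
\midrule
VRI \cite{vri} & average & $\mathcal O(T^{-1/2})$ & diverges\\
No meta-training, \eqref{eq:apriori} & every & $\mathcal O(T^{-2})$ & $\mathcal O(1)$\\
Proposition~\ref{prop:avg}, $K=1$ & average & $\mathcal O(T^{-8/3})$ & $\mathcal O(T^{-2/3})$\\
\midrule
PRI, $1\le K\le T^{3/4}$ & every & $\Theta(T^{-5/2})$ & $\Theta(T^{-1/2})$\\
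PRI, $T^{3/4}\le K\le T$ & every & $\Theta(T^{-2}K^{-2/3})$ & $\Theta(K^{-2/3})$\\
PRI, $K\ge T$ & every & $\Theta(T^{-8/3})$ & $\Theta(T^{-2/3})$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Limitations.} Like \eqref{eq:source}, our results concern stationarity of the one-step meta loss for smooth networks. They do not bound the test error, and we report no experiments. The lower bound is a dimension-free worst case over Assumption~\ref{ass}. Small data sets, particular architectures or higher smoothness in $\theta$ may permit faster rates.

\section{Conclusion}\label{sec:conclusion}
We have strengthened the convergence guarantee for meta-learned rectification from an average to every iterate, and we have determined the optimal rate. Planning along a forecast of the classifier gives $T^{-8/3}$ at each iteration under the classifier step size of VRI. Methods that evaluate gradients only one step ahead are limited to $T^{-5/2}$, and \eqref{eq:rate} describes the whole range in between.

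\appendix
\section{Proofs}

\subsection{Smoothness and the Cost of a Search}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
We have
\[
h=-\E\int_0^1\big\langle\nabla f(\theta-s\alpha b;\zeta),\,b\big\rangle\,ds,
\]
so $|h|\le\tau^2$. Since $\alpha\le1$, the map $(\theta,w)\mapsto\nabla f(\theta-s\alpha b;\zeta)$ is $\ell(1+\ell)$-Lipschitz for $s\in[0,1]$. Hence $h$ is $\tau\ell(2+\ell)$-Lipschitz. Since $\|J\|\le\ell$, each $G$ is $(\tau\ell+\ell^2(1+\ell))$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
We omit $\theta$ from the notation and put $\gamma=1/(2L)$. Note that $\sigma/q\le\eps$.

\emph{One epoch.} The errors $d_i-g(u_i)$ form a martingale. By Lemma~\ref{lem:smooth},
\[
\E\|d_i-g(u_i)\|^2\le\eps^2+\frac{L^2\gamma^2}{q}\sum_{k<i}\E\|d_k\|^2 .
\]
The sum of these errors over $i<q$ is therefore at most $q\eps^2+\frac14\sum_{i<q}\E\|d_i\|^2$. Smoothness gives
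\[
h(u_{i+1})\le h(u_i)-\tfrac\gamma2\|g(u_i)\|^2+\tfrac\gamma2\|d_i-g(u_i)\|^2-\tfrac\gamma4\|d_i\|^2 .
\]
Summing over $i$, we obtain
\begin{equation}\label{eq:descent}
\sum_{i<q}\E\|g(u_i)\|^2\le q\eps^2+4L\,\E[h(u_0)-h(u_q)].
\end{equation}
An epoch uses at most $3q^2$ evaluations of $G$, so stage $j$ uses at most $4\cdot2^jq^2$.

\emph{Cost.} Let $I_j$ be the indicator that stage $j$ is run, and let $p_j=\E I_j$. Let $\Delta_j$ be the decrease of $h(u)$ during that stage, with $\Delta_j=0$ if $I_j=0$. Write $\bar w_j$ and $\hat g_j$ for its candidate and its test mean. Given the past, $\hat g_j$ has mean $g(\bar w_j)$ and variance at most $2^{-j}\eps^2$. By \eqref{eq:descent},
\[
\E\big[I_j\|\hat g_j\|^2\big]\le2\eps^2p_j+\frac{4L}{2^jq}\,\E\Delta_j .
\]
Stage $j+1$ is run only if $\|\hat g_j\|^2>16\eps^2$. Markov's inequality gives
\[
2^{j+1}p_{j+1}\le\tfrac14\,2^jp_j+\frac{L}{2q\eps^2}\,\E\Delta_j .
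\]
Summing over $j<n$ and using $p_0=1$, we find
\[
\tfrac34\sum_{j\le n}2^jp_j\le1+\frac{L}{2q\eps^2}\,\E\sum_{j<n}\Delta_j .
\]
The last sum telescopes and has absolute value at most $2\tau^2$. Hence $p_j\to0$, and the routine stops almost surely. By dominated convergence, $\E\sum_{j<n}\Delta_j\to\E[h(u)-h(u^+)]$. The expected number of evaluations is at most $4q^2\sum_j2^jp_j\le8q^2\cdot\frac34\sum_j2^jp_j$, which gives the stated bound.

\emph{Accuracy.} The returned candidate passed its test, so
\[
\|g(\bar w)\|^2\le32\eps^2+2\sum_jI_j\|\hat g_j-g(\bar w_j)\|^2 .
\]
The expectation is at most $32\eps^2+2\eps^2\sum_j2^{-j}=36\eps^2$.
\end{proof}

\subsection{Theorem~\ref{thm:upper} (Convergence Rate at Every Iterate)}\label{app:upper}
We use Pinelis' inequality \cite[Theorem~3.5]{pinelis}. Let $M$ be a martingale in a Euclidean space with $M_0=0$, whose increments are bounded in norm by constants with sum of squares at most $V^2$, where $V>0$. Then
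\begin{equation}\label{eq:pinelis}
\PP\Big(\max_k\|M_k\|\ge rV\Big)\le2e^{-r^2/2}\quad(r>0),\qquad\text{and hence}\qquad\E\max_k\|M_k\|^2\le4V^2 .
\end{equation}

\begin{proof}
The budget and the reach were checked in Section~\ref{sec:method}. Fix a window starting in round $s$, and condition on the history before it. We study the plan for the following window. In Steps~1 and~2 we consider one call of \textsc{Plan}, with $\eps_*\le\eps\le1$, run without a query limit. By \eqref{eq:epsR}, $\alpha\le\eps^2\le\eps$.

\emph{Step 1: cost of a plan.} Let $x_1,\dots,x_n$ be the points at which \textsc{Solve} is called, and let $u^0,\dots,u^n$ be the successive values of $u$. In frozen mode $n=1$, and in forecast mode $2W\alpha\le1$. In both modes, $n\le2/\eps$ and $\sum_{k<n}\|x_{k+1}-x_k\|\le\tau$. Lemma~\ref{lem:smooth} gives
\begin{align*}
\sum_{k=1}^n\big[h(x_k,u^{k-1})-h(x_k,u^k)\big]
&=h(x_1,u^0)-h(x_n,u^n)+\sum_{k<n}\big[h(x_{k+1},u^k)-h(x_k,u^k)\big]\\
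&\le2\tau^2+L\tau .
\end{align*}
Apply Lemma~\ref{lem:solve} conditionally to each call. For any starting point, the expected number of queries is at most
\[
16q^2n+\frac{8Lq}{\eps^2}(2\tau^2+L\tau)+n\lceil1/\eps\rceil\le C_0Q(\eps),
\]
where we used $q\le\eps^2Q(\eps)$ and $q\eps\le1+2\tau\ell$. So each attempt exceeds its limit with probability at most $1/2$.

\emph{Step 2: accuracy of a plan.} Let $\theta_t$ denote the classifier obtained if this plan is executed. For a round $t$ of the planned window, let $x(t)$ be the point $x_k$ of its block. We claim that
\begin{equation}\label{eq:forecast}
\E\max_t\|x(t)-\theta_t\|^2\le C\eps^2 .
\end{equation}
In frozen mode, $x(t)=\theta_s$ and $\|x(t)-\theta_t\|\le2W\alpha\tau\le4\tau\eps$.

In forecast mode, define a virtual path on $s\le t<s+2W$ by $\tilde\theta_s=\theta_s$ and $\tilde\theta_{t+1}=\tilde\theta_t-\alpha\hat b_t$. In the current window, let $\hat b_t=b(\tilde\theta_t,w_t;\xi_t')$ and put $x(t)=\tilde\theta_t$. In the planned window, let $\hat b_t$ be the mean $\hat b$ of the block containing $t$. For the last block, we draw this mean for the analysis only. Each $x_k$ is then the value of $\tilde\theta$ at the start of its block, so $\|x(t)-\tilde\theta_t\|\le\tau\eps$. With $\bar b=\E_\xi b$, put
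\[
M_t=\alpha\sum_{k=s}^{t-1}\big[b(\theta_k,w_k;\xi_k)-\bar b(\theta_k,w_k)\big],\qquad
\tilde M_t=\alpha\sum_{k=s}^{t-1}\big[\hat b_k-\bar b(x(k),w_k)\big].
\]
Subtracting the two recursions and using $2W\alpha\le1$ gives
\[
\|\tilde\theta_t-\theta_t\|\le\alpha\ell\sum_{k=s}^{t-1}\|\tilde\theta_k-\theta_k\|+\ell\tau\eps+\|M_t\|+\|\tilde M_t\| .
\]
By the discrete Gr\"onwall inequality,
\begin{equation}\label{eq:gronwall}
\max_t\|x(t)-\theta_t\|\le\tau\eps+e^{\ell}\Big(\ell\tau\eps+\max_t\|M_t\|+\max_t\|\tilde M_t\|\Big).
\end{equation}

The process $M$ is a martingale with at most $2W$ increments of norm at most $2\alpha\tau$. The squares of these bounds sum to at most $4\tau^2\alpha\le4\tau^2\eps^2$.

For $\tilde M$, reveal the forecast samples one at a time. They are drawn after the corresponding $x(k)$ and $w_k$ are fixed, so their centered contributions form a martingale. It agrees with $\tilde M$ in the current window and at the ends of blocks. Within a block $\tilde M_t$ is affine in $t$, so its norm is largest at an end. The current window contributes at most $4\tau^2\eps^2$ to the sum of squared increment bounds. A block of length $n'$ has $\alpha n'\le2\eps$ and contributes at most
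\[
\frac{4\tau^2(\alpha n')^2}{\lceil1/\eps\rceil}\le8\tau^2\eps^2\alpha n' .
\]
The total is at most $12\tau^2\eps^2$. Now \eqref{eq:pinelis} and \eqref{eq:gronwall} prove \eqref{eq:forecast}.

Since
\begin{equation}\label{eq:split}
\|g(\theta_t,w_t)\|\le\|g(x(t),w_t)\|+L\|x(t)-\theta_t\|,
\end{equation}
Lemma~\ref{lem:solve} and \eqref{eq:forecast} give $\E\|g(\theta_t,w_t)\|^2\le C\eps^2$ for every round of the planned window.

\emph{Step 3: the query limits.} Fix such a round $t$. Let $X_i$ be the value of $\|g(\theta_t,w_t)\|^2$ if attempt $i$ is run to completion and its plan is executed. By Step~2, $\E X_i\le Ci^2\eps_*^2$. The same bound holds for the constant plan in line~4, because $\|g\|\le\tau\ell$ and $i\eps_*>1$. We regard that plan as an attempt that always succeeds.

Given the simulation in line~2, the attempts are independent of one another and of the samples used by the actual classifier in the two windows. Attempt $i$ is used only if all earlier attempts fail. This event has conditional probability at most $2^{1-i}$ and is conditionally independent of $X_i$. Therefore, along the actual run,
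\[
\E\|g(\theta_t,w_t)\|^2\le\sum_{i\ge1}2^{1-i}Ci^2\eps_*^2\le C'\eps_*^2 .
\]
The first window is covered by the same argument, with the preceding window omitted. Multiplying by $\alpha^2$ and using \eqref{eq:epsR} proves the first claim.

\emph{Step 4: all rounds at once.} Let $\Lambda=\log(eT/\delta)$ and $i_0=\lceil\log_2(3T/\delta)\rceil$. There are at most $T$ windows. Each of the following events has probability at least $1-\delta/3$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Every window uses an attempt $i\le i_0$. This follows from Step~1.
\item Every completed test in \textsc{Solve} has error at most $C\eps\sqrt\Lambda$, where $\eps$ is the accuracy of its attempt. Indeed, at most $2B_0T$ tests are begun, and \eqref{eq:pinelis} applies conditionally to each with $V=\eps\ge\sigma/q$.
\item In every window, each of the first $i_0$ calls of \textsc{Plan}, if completed and executed, satisfies $\max_t\|x(t)-\theta_t\|\le C\eps\sqrt\Lambda$. This follows from \eqref{eq:pinelis} and Step~2.
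\end{enumerate}
On their intersection, \eqref{eq:split} gives $\|g(\theta_t,w_t)\|\le Ci_0\eps_*\sqrt\Lambda$ in every round planned by \textsc{Plan}. Rounds that use the constant plan satisfy this bound because then $i_0\eps_*>1$. This proves the second claim.
\end{proof}

\subsection{A Chain with a Lock}\label{app:chain}
We construct a smooth function $U(a,w;Y)$ of a lock $a\in[0,1]$, the parameter $w$, and a sample $Y$. Both $U$ and the law of $Y$ depend on a random secret. We call an independent copy of this construction a \emph{chain}.

Consider the following game with finitely many chains. Given the secrets, there is a pool of independent samples, each containing an independent $Y$ for every chain. In one move, a randomized player either announces a point $w$ or queries one chain. A query specifies $(a,w)$ and a sample from the pool, and it returns $U$ and $\nabla_wU$. The first query to a chain with $a<1$, and all later queries to that chain, are called \emph{counted}.

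\begin{lemma}[Hard Chains]\label{lem:chain}
There are constants $c_1,c_2>0$, depending only on $\tau$ and $\ell$, with the following property. Let $0<\eps\le1$ and $0\le\sigma\le2\tau\ell$, and fix the number of chains and a bound $n$ on the number of moves. In a sufficiently large dimension, there is a construction such that:
\begin{enumerate}
\item[(a)] Everywhere, $|U|,\|\nabla_wU\|,\|\nabla_w^2U\|\le1$ and $|\partial_aU|,\|\partial_a\nabla_wU\|\le\eps$. Moreover, $\|\nabla_wU-\E_Y\nabla_wU\|\le\sigma$ for every $Y$ in the support of its law.
\item[(b)] For every player, the following hold together with probability at least $1/2$. All uncounted queries return zero. For every announced $w$, each chain that has so far received at most $c_2Q(\eps)$ counted queries satisfies $\|\E_Y\nabla_wU(0,w;Y)\|\ge c_1\eps/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Put
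\[
r=\max\{\eps,\sigma\},\quad p=\frac\eps r,\quad \delta_0=\frac1{100},\quad N=2+\Big\lceil\frac1{\eps r}\Big\rceil,\quad m=1+\Big\lfloor\frac{\delta_0^2}{8p^2}\Big\rfloor .
\]
With $c_2=\delta_0^2/16$, we have
\begin{equation}\label{eq:length}
(N-2)m\ge\frac{\delta_0^2r}{8\eps^3}\ge c_2Q(\eps).
\end{equation}
For $y\in\R^d$ and $\beta\in\{\pm1\}^{2d}$, define
\[
s(y;\beta)=\frac1d\sum_{k=1}^d\big[\beta_k\cos(\sqrt d\,y_k)+\beta_{d+k}\sin(\sqrt d\,y_k)\big],\qquad
z(y;\beta)=\frac1d\sum_{k=1}^d\beta_k\beta_{d+k}\sin(2\sqrt d\,y_k).
\]
Their values, gradients and (diagonal) Hessians have norm at most $4$. Direct differentiation gives
\begin{equation}\label{eq:identity}
\|\nabla s\|^2=1-z,\qquad\|\nabla z\|\le2 .
\end{equation}
Say that $y$ \emph{misses} $\beta$ if $|s(y;\beta)|<\delta_0$ and $z(y;\beta)<1/4$, and that it \emph{hits} $\beta$ otherwise.

Fix a smooth $A:\R\to[0,1]$ with $A=1$ on $(-\infty,1/4]$, $A=0$ on $[1/2,\infty)$ and $|A'|\le5$. Since $1-A$ is nonnegative with bounded second derivative, $(A')^2\le C(1-A)$. Fix a smooth compactly supported $\psi$ with $\psi(s)=s$ for $|s|\le\delta_0$ and $|\psi|\le2\delta_0$.

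The secret consists of independent uniform vectors $\beta^1,\dots,\beta^N\in\{\pm1\}^{2d}$. Given the secret, $Y=(Y^2,\dots,Y^N)$ has independent $\pm1$ entries with $\E Y^i=p\beta^i$. For $y=(y^1,\dots,y^N)\in\R^{Nd}$, write
\[
s_i=s(y^i;\beta^i),\qquad z_i=z(y^i;\beta^i),\qquad a_i=A(z_i),\qquad a_0=a .
\]
Define
\begin{align*}
\Phi(a,y)&=\sum_{i=1}^N\big[s_i-a_{i-1}\psi(s_i)\big],\\
Z(y;Y)&=\sum_{i=2}^N\Gamma_i\,\big[s(y^i;Y^i)-ps_i\big],\qquad \Gamma_i=(1-a_{i-1})\prod_{j=i}^Na_j,\\
U(a,w;Y)&=c_1r^2\big[p\,\Phi(a,w/r)+Z(w/r;Y)\big].
\end{align*}
Since $s$ is linear in its second argument, $\E_YZ=0$. If $p=1$, then $Y^i=\beta^i$ and $Z=0$. We say that $w=ry$ misses block $i$ if $y^i$ misses $\beta^i$.

\emph{Step 2: regularity.} Each summand of $\Phi$ has bounded derivatives up to order two and involves at most two adjacent blocks. Hence $|\Phi|\le CN$, $\|\nabla_y\Phi\|\le C\sqrt N$ and $\|\nabla_y^2\Phi\|\le C$. Also $\partial_a\Phi=-\psi(s_1)$ is bounded and has a bounded gradient.

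We next show that $|Z|,\|\nabla Z\|,\|\nabla^2Z\|\le C$. Differentiate along a unit direction whose blocks have norms $\nu_1,\dots,\nu_N$, and denote these derivatives by dots. The brackets in $Z$ and their first two derivatives are bounded. It therefore suffices to bound $\sum_i(\Gamma_i+|\dot\Gamma_i|+|\ddot\Gamma_i|)$. We have
\[
|\dot a_j|\le C\nu_j\sqrt{1-a_j},\qquad|\ddot a_j|\le C\nu_j^2 .
\]
Consider independent trials $1,\dots,N$ with success probabilities $a_j$. Then $\Gamma_i$ is the probability that the last failure is trial $i-1$. Thus $\sum_i\Gamma_i\le1$, and $\Gamma_i$ is affine in each $a_j$. Trial $j$ affects the position of the last failure only if all later trials succeed. Consequently, for $j<k$,
\[
\sum_i\Big|\frac{\partial\Gamma_i}{\partial a_j}\Big|\le2P_j,\qquad
\sum_i\Big|\frac{\partial^2\Gamma_i}{\partial a_j\partial a_k}\Big|\le2P_{jk},\qquad
P_j=\prod_{l>j}a_l,\quad P_{jk}=\prod_{l>j,\ l\ne k}a_l .
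\]
The events that the last failure is $j$ are disjoint, as are the events that the last two failures are $j$ and $k$. Hence
\[
\sum_j(1-a_j)P_j\le1,\qquad\sum_{j<k}(1-a_j)(1-a_k)P_{jk}\le1 .
\]
Since $P_j,P_{jk}\le1$ and $\sum_j\nu_j^2=1$, the Cauchy--Schwarz inequality gives
\begin{align*}
\sum_i|\dot\Gamma_i|&\le C\sum_jP_j\sqrt{1-a_j}\,\nu_j\le C,\\
\sum_i|\ddot\Gamma_i|&\le C\sum_j\nu_j^2+C\sum_{j<k}P_{jk}\sqrt{(1-a_j)(1-a_k)}\,\nu_j\nu_k\le2C .
\end{align*}

Now $r\le C$, $\eps rN\le C$ and $\eps^2N\le4$. It follows that $U$, $\nabla_wU$ and $\nabla_w^2U$ are bounded by $Cc_1$, and that $\partial_aU$ and $\partial_a\nabla_wU$ are bounded by $Cc_1\eps$. The gradient noise is $c_1r\nabla Z$. It vanishes if $\sigma\le\eps$, and its norm is at most $Cc_1\sigma$ otherwise. A small $c_1$ gives (a).

\emph{Step 3: the gradient is large until the last block is hit.} Let $a=0$, and suppose that $w=ry$ misses block $N$. Let $i$ be the first index with $z_i<1/2$. Then $a_{i-1}=0$, so
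\[
\nabla_{y^i}\Phi=\nabla s_i-A'(z_i)\psi(s_{i+1})\nabla z_i,
\]
where the second term is absent if $i=N$. By \eqref{eq:identity}, the norm is at least $1/\sqrt2-20\delta_0>1/2$. Therefore
\begin{equation}\label{eq:large}
\|\E_Y\nabla_wU(0,w;Y)\|\ge c_1\eps/2 .
\end{equation}

\emph{Step 4: few samples do not suffice to hit a block.} For fixed $y$ and uniform $\beta$, both $s$ and $z$ are sums of independent signs whose squared coefficients sum to at most $1/d$. By Hoeffding's inequality, $y$ hits $\beta$ with probability at most $3e^{-d\delta_0^2/2}$.

Suppose that at most $n$ points are computed from $m-1$ samples of $Y^j$ and from independent randomness. Compare this experiment with the one in which the samples are uniform and independent of $\beta^j$. Under the latter, the likelihood ratio has second moment
\[
(1+p^2)^{2d(m-1)}\le e^{d\delta_0^2/4}.
\]
By a union bound and the Cauchy--Schwarz inequality, in the original experiment
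\begin{equation}\label{eq:hit}
\PP(\text{some point hits }\beta^j)\le\sqrt{3n}\,e^{-d\delta_0^2/8}.
\end{equation}

\emph{Step 5: blocks are learned in order.} Missing a block is an open condition. If $a=1$ and $w$ misses all blocks, then $U(1,\cdot\,;Y)=0$ near $w$. If $i\ge2$ and $w$ misses blocks $i,\dots,N$, then near $w$ the function $p\Phi+Z$ equals
\begin{equation}\label{eq:trunc}
p\sum_{j=1}^{i-1}\big[s_j-a_{j-1}\psi(s_j)\big]
+\sum_{j=2}^{i-1}(1-a_{j-1})\Big(\prod_{l=j}^{i-1}a_l\Big)\big[s(y^j;Y^j)-ps_j\big]
+(1-a_{i-1})\,s(y^i;Y^i).
\end{equation}
This expression involves only $\beta^1,\dots,\beta^{i-1}$ and $Y^2,\dots,Y^i$.

Define a modified game, also stopped after $n$ moves. For each chain, the uncounted queries form phase~1 and are answered by zero. For $2\le i\le N$, the counted queries numbered $(i-2)m+1,\dots,(i-1)m$ form phase $i$ and are answered using \eqref{eq:trunc}. Later queries are answered truthfully. Let $\mathcal E$ be the event that, for every chain in the modified game,
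\begin{itemize}\setlength{\itemsep}{0pt}
\item each query in phase $i$ misses all blocks $j\ge i$, and
\item each point announced after at most $(N-2)m$ counted queries misses block $N$.
\end{itemize}

Fix a chain and a block $j$. Consider the points that $\mathcal E$ requires to miss this block. The answers preceding them involve $\beta^j$ only through the components $Y^j$ of at most $m-1$ samples, and not at all if $j=1$. Given $\beta^j$, these components are independent and identically distributed across the pool. Together with $\beta^j$, they are independent of all other secrets and components and of the player's random seed. We may therefore generate each one when it is first read, whichever sample the player selects. Thus \eqref{eq:hit} applies. A union bound over chains and blocks gives $\PP(\mathcal E)\ge1/2$ for large $d$.

On $\mathcal E$, every modified answer equals the true answer, so the two games coincide by induction on the moves. Part (b) follows from \eqref{eq:length} and \eqref{eq:large}.
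\end{proof}

\subsection{Theorem~\ref{thm:lower} (Optimality)}\label{app:lower}
\begin{proof}
Let $c_0=\min\{1/24,\tau/3,\ell/6\}$ and $C_1=1+(\tau+1)/c_0$. Put $\eps=c_3\eps_*$, where the small constant $c_3\le1$ depends only on $\tau,\ell,\kappa,B$. Since $\eps_*\le C$, we may assume $\eps\le1$. Note that
\begin{equation}\label{eq:gain}
Q(\eps)\ge c_3^{-2}Q(\eps_*).
\end{equation}
We take $\theta\in\R$, $\theta_1=0$, and
\[
f(\theta)=c_0\theta,\qquad b(\theta,w;\xi)=-c_0\big[2+D(\theta,w;\xi)\big].
\]
This is a re-weighting problem with a linear loss and a positive weight.

In both cases below, $D$ is built from Lemma~\ref{lem:chain}. By part (a) and $|A'|\le5$, it satisfies $|D|\le1$, and $D$ and $\nabla_wD$ are $6$-Lipschitz. Moreover, $G=c_0^2\nabla_wD$ has noise at most $\sigma$. Hence Assumption~\ref{ass} holds, and each classifier step increases $\theta$ by an amount in $[c_0\alpha,3c_0\alpha]$. Each query, including a classifier step, can be answered by querying at most one chain. The method is therefore a player with at most $3BT$ moves.

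\emph{Case 1: $K\le1/\alpha$ and $C_1Q(\eps_*)<T$.} Put
\[
n_0=\Big\lceil\frac{K\alpha\tau+\eps}{c_0\alpha}\Big\rceil,\qquad t_0=T-n_0,\qquad\theta^*=2c_0\alpha(t_0-1)+K\alpha\tau .
\]
By \eqref{eq:balance}, $n_0\le C_1Q(\eps_*)<T$, so $t_0\ge1$. Use one chain and set
\[
D(\theta,w;Y)=U\Big(A\Big(\frac{\theta-\theta^*}{\eps}\Big),\,w;\,Y\Big).
\]
The lock equals $1$ for $\theta\le\theta^*$ and $0$ for $\theta\ge\theta^*+\eps$.

Work on the event in Lemma~\ref{lem:chain}(b). We claim that $\theta_t=2c_0\alpha(t-1)$ for $t\le t_0$, and that no query is counted until round $t_0$ has ended. Indeed, suppose the formula holds up to some $t\le t_0$. The reach then confines all queries through round $t$, including the warm-up, to $\theta\le\theta^*$. They are uncounted and return zero, so $\theta_{t+1}=\theta_t+2c_0\alpha$. The claim follows by induction.

Thus $\theta_T\ge\theta_{t_0}+n_0c_0\alpha\ge\theta^*+\eps$, and the lock is $0$ in round $T$. At most $Bn_0\le BC_1Q(\eps_*)$ queries are counted. By \eqref{eq:gain}, this is at most $c_2Q(\eps)$ for small $c_3$. Hence $\|g(\theta_T,w_T)\|\ge c_0^2c_1\eps/2$ with probability at least $1/2$. For some fixed secret, it follows that $\E\|g(\theta_T,w_T)\|^2\ge c\eps_*^2$.

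\emph{Case 2: all other parameters.} Here $\bar K=1/\alpha$ or $C_1Q(\eps_*)\ge T\ge\kappa/\alpha$. In either event,
\begin{equation}\label{eq:case2}
\alpha Q(\eps_*)\ge\min\{1,\kappa/C_1\}.
\end{equation}
Let $\chi(x)=A(x)A(-x)$, which equals $1$ for $|x|\le1/4$ and $0$ for $|x|\ge1/2$. Use chains $U_0,\dots,U_T$ and set
\[
D(\theta,w;\xi)=\sum_{e=0}^T\chi(\theta-e)\,U_e(0,w;Y_e),\qquad\xi=(Y_0,\dots,Y_T).
\]
Call round $t$ \emph{good} if $\theta_t\in[e,e+1/4)$ for an integer $e$. The classifier stays in $[0,T]$ and spends at most $2/(c_0\alpha)$ rounds in each interval $[e,e+1)$. Of the rounds it spends there, the first
\[
\Big\lfloor\frac1{12c_0\alpha}\Big\rfloor\ge\frac1{24c_0\alpha}
\]
are good, or all of them if there are fewer. So at least $T/48$ rounds are good.

The method makes at most $2BT$ queries. Hence at most $2BT/(c_2Q(\eps))$ chains receive more than $c_2Q(\eps)$ queries. Their intervals contain at most
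\[
\frac{4BT}{c_0c_2\,\alpha Q(\eps)}\le\frac T{96}
\]
rounds, by \eqref{eq:gain} and \eqref{eq:case2} with small $c_3$. On the event in Lemma~\ref{lem:chain}(b), at least $T/96$ rounds therefore have $\|g(\theta_t,w_t)\|\ge c_0^2c_1\eps/2$. For some fixed secrets, the average of $\E\|g(\theta_t,w_t)\|^2$ over $t$ is at least $c\eps_*^2$, and so is the maximum.

In both cases, multiplying by $\alpha^2$ and using \eqref{eq:epsR} gives the bound. Finally, if $K\alpha$ and $R$ are small enough, then $K\le1/\alpha$ and $\alpha Q(\eps_*)=\max\{K\alpha,\eps_*\}<\kappa/C_1$. Case~1 then applies, which proves the claim about the last iterate.
\end{proof}

\subsection{Proposition~\ref{prop:avg} (The Average Criterion)}\label{app:avg}
\begin{proof}
Let $\eps$ solve $Q(\eps)=1/\alpha$. Then $\eps^2\le2(\alpha+(\sigma\alpha)^{2/3})$ and $q\alpha\le\eps^2$. Since $q\eps\le C$, we also have $q^2\alpha\le C\eps$ and $q^2\le CT$.

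Use windows of $q^2$ rounds. In each window, run one epoch \eqref{eq:epoch} at the classifier from the start of that window, beginning at the previous endpoint. In the next window, announce each of its $q$ candidates for $q$ rounds. The first window uses a warm-up epoch at $\theta_1$. This method has constant budget and reach~1.

Sum \eqref{eq:descent} over the $\lceil T/q^2\rceil$ epochs used. As in Step~1 of Appendix~\ref{app:upper}, the decreases of $h$ total at most $2\tau^2+L\tau\alpha T$. Each candidate is used at classifiers within $2q^2\alpha\tau$ of the one in its epoch. Hence
\[
\frac1T\sum_{t=1}^T\E\|g(\theta_t,w_t)\|^2\le C\Big(\eps^2+\frac{q(1+\alpha T)}T+(q^2\alpha)^2\Big)\le C'\eps^2 .\qedhere
\]
\end{proof}

\end{document}
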